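# The Exact Long-Run Convergence Rate of Stable Time-Invariant First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case last-iterate error of time-invariant first-order methods, such as the heavy-ball method and Nesterov's method with constant momentum, on $L$-smooth convex functions in unrestricted dimension. The method is assumed to have exponentially fading memory and a positive effective stepsize $\gamma$. It is also assumed to be stable, meaning that it has no two-sided orbit with constant positive error in a Hilbert space. We prove that the best constant in $f(x_N)-f_*\le\tau_N\|x_0-x_*\|^2$ satisfies $N\tau_N\to\Gamma^2/(4\gamma)$. Here $\Gamma$ is the largest factor by which a complete run can increase the distance to a minimizer. Moreover, every method has a sharp positive threshold on $L$ below which $\tau_N$ equals the Huber-function value of Drori and Teboulle exactly, for all sufficiently large $N$. For the heavy-ball method with momentum $\beta\le1/4$, this covers every stepsize below $2(1-\beta)/L$. Among the methods considered, the least possible value of $\lim N\tau_N$ is $L/8$, and Nesterov's method with stepsize $1/L$ and momentum $1/2$ attains it.

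## 1 Introduction

Let $f$ be a differentiable convex function on $\mathbb R^d$. A first-order method for minimizing $f$ is *time-invariant* if the weight of a past gradient depends only on its age:
$$x_{k+1}=x_k-\sum_{j=0}^{k}h_j\nabla f(x_{k-j}),\qquad k=0,1,\ldots.\tag{M}$$
Gradient descent is the case $h_j=0$ for $j\ge1$. The heavy-ball method [12],
$$x_{k+1}=x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1}),\qquad x_{-1}=x_0,\tag{HB}$$
has $h_j=\alpha\beta^j$. Nesterov's method with constant momentum [9],
$$y_{k+1}=x_k-\alpha\nabla f(x_k),\qquad x_{k+1}=y_{k+1}+\beta(y_{k+1}-y_k),\qquad y_0=x_0,\tag{NAG}$$
has $h_0=\alpha(1+\beta)$ and $h_j=\alpha\beta^{j+1}$ for $j\geq1$.

Kim [6] determined the worst case of gradient descent. We ask what becomes of that worst case when the method has memory.

### 1.1 Assumptions

For $0\le\mu<L$, let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex, $L$-smooth functions that have a minimizer. Define
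$$\tau_N(\mu,L)=\sup\frac{f(x_N)-f_*}{\|x_0-x_*\|^2}.$$
The supremum is over all dimensions $d$, all $f\in\mathcal F_{\mu,L}$, all minimizers $x_*$, and all $x_0\ne x_*$.

The coefficients $h_j$ do not depend on $N$ and may have either sign. We always assume that $h_j=O(\rho^j)$ for some $\rho\in(0,1)$, and that the *effective stepsize* $\gamma=\sum_jh_j$ is positive. Put
$$s_n=\sum_{j<n}h_j,\qquad \sigma_N=\sum_{n=1}^Ns_n.$$

The remaining assumption is qualitative.

**Definition 1.1.** Let $f\in\mathcal F_{0,L}$ be defined on a real Hilbert space. A *stationary orbit* is a sequence $(x_k)_{k\in\mathbb Z}$ along which $f(x_k)-f_*$ is a positive constant and
$$x_{k+1}=x_k-\sum_{j\ge0}h_j\nabla f(x_{k-j}).$$
The method is *stable at $L$* if no such $f$ has a stationary orbit.

Any method that converges on every such $f$ from every bounded initial memory is stable. Stability at $L$ implies stability at all smaller values. Theorem 3.2 gives an equivalent frequency inequality.

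We will see that the iterates of a stable method on $\mathbb R^d$ converge to a minimizer $x_\infty$. The *overshoot* of the method is
$$\Gamma(L)=\sup\frac{\|x_\infty-x_*\|}{\|x_0-x_*\|},$$
with the supremum taken as in $\tau_N(0,L)$. It is nondecreasing in $L$, and the function $f=0$ shows that $\Gamma(L)\ge1$.

### 1.2 History of the problem and results

The following theorem was conjectured by Drori and Teboulle [2] for $\mu=0$ and by Taylor, Hendrickx, and Glineur [14] for $\mu>0$. Those papers also gave the matching examples.

**Theorem 1.2** (Kim [6]). *For gradient descent with stepsize $\gamma\in(0,2/L)$,*
$$\tau_N(\mu,L)=\frac L2\max\left\{\frac1{1+\gamma L\sum_{j=1}^{2N}(1-\gamma\mu)^{-j}},\ (1-\gamma L)^{2N}\right\}.$$

Less is known with constant momentum. For $\mu=0$, Ghadimi, Feyzmahdavian, and Johansson [3] proved $O(1/N)$ bounds for averaged iterates, which for (HB) require $\alpha L<2(1-\beta)$. Sun et al. [13] obtained an $O(1/N)$ bound for the last iterate of (HB) on coercive functions. Arjevani and Shamir [1] showed that stationary methods with finite memory cannot achieve the accelerated rate. These results do not identify the worst-case constant.

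For fixed $\mu>0$, cycles obstruct the acceleration of (HB) [4]. The exact asymptotic contraction factors of (HB) and of the standard tuning of (NAG) were found recently [10, 11]. Such factors do not describe the sublinear regime.

For small stepsizes, constant momentum is known to act as a rescaling of time in gradient flow [7]. Our first theorem shows that the worst case needs exactly one correction to this picture, at every stable stepsize. Write
$$\Theta(\mu,T)=\frac{\mu}{2(e^{2\mu T}-1)},\qquad\Theta(0,T)=\frac1{4T}.$$

**Theorem 1.3.** *If (M) is stable at $L$, then $\Gamma(L)<\infty$ and*
$$\lim_{N\to\infty}N\tau_N(0,L)=\frac{\Gamma(L)^2}{4\gamma}.$$
*More generally, if $\mu_N\ge0$ and $N\mu_N$ is bounded, then*
$$\tau_N(\mu_N,L)=(1+o(1))\,\Gamma(L)^2\,\Theta(\mu_N,\gamma N).$$

The main theorem removes the error term for $\mu=0$, below the threshold
$$L_1=\sup\{L:\ \text{(M) is stable at }L\text{ and }\Gamma(L)=1\}.$$

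**Theorem 1.4.** *We have $\big(\gamma/2+\sum_{n\ge1}|\gamma-s_n|\big)^{-1}\le L_1\le2/\gamma$. If $L<L_1$, there is an $N_0$ such that*
$$\tau_N(0,L)=\frac{L}{2+4L\sigma_N}\qquad\text{for all }N\ge N_0.\tag{1.1}$$
*If $L>L_1$ and (M) is stable at $L$, the ratio of the left side of (1.1) to the right side tends to $\Gamma(L)^2>1$.*

For gradient descent the two bounds on $L_1$ coincide, and (1.1) is Theorem 1.2 for $\mu=0$ and large $N$. For the classical momentum methods we obtain the following.

**Theorem 1.5.** *Let $\alpha>0$ and $0<\beta<1$.*

*(i) The method (HB) is stable at $L$ whenever*
$$\alpha L<(1-\beta)\max\Big\{2(1+\beta),\ \big(\sqrt{1+\beta}+\sqrt{2\beta}\big)^2\Big\}.$$
*It always satisfies $\alpha L_1\ge2(1-\beta)^2/(1+\beta)$. If $\beta\le1/4$, then $\alpha L_1=2(1-\beta)$ and $\Gamma(L_1)=1$. In (1.1),*
$$\sigma_N=\frac{\alpha}{1-\beta}\Big(N-\frac{\beta(1-\beta^N)}{1-\beta}\Big).$$

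*(ii) The method (NAG) with $\alpha=1/L$ is stable at $L$, and $\Gamma(L)=\max\{1,\beta/(1-\beta)\}$. If $\beta<1/2$, then $L<L_1$, so (1.1) holds with*
$$\sigma_N=\frac{\alpha}{1-\beta}\Big(N-\frac{\beta^2(1-\beta^N)}{1-\beta}\Big).$$

**Corollary 1.6.** *Every method (M) that is stable at $L$ has $\lim N\tau_N(0,L)\ge L/8$. Equality holds for (NAG) with $\alpha=1/L$ and $\beta=1/2$, and for (HB) with $0<\beta\le1/4$ and $\alpha=2(1-\beta)/L$.*

Gradient descent approaches $L/8$ as $\gamma\uparrow2/L$. Thus stable time-invariant memory can attain this constant but cannot improve it.

Unlike Theorem 1.2, our results concern large $N$, and the proof gives no explicit $N_0$. We do not treat fixed $\mu>0$, and we have no closed form for $\Gamma$ in general.

### 1.3 Previously known proofs for gradient descent

The proofs in [2] and [6] add interpolation inequalities with explicit multipliers and check that the remaining quadratic form is nonnegative. The sparse multipliers of [2] work for $\gamma L\le1$. For longer steps, Kim first solves a mirrored problem for the gradient norm. He then transfers the multipliers, using the invariance of the stepsize matrix under anti-transposition.

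Every method (M) has this invariance, because its stepsize matrix is Toeplitz. This makes (M) a natural class in which to extend Theorem 1.2. However, the transfer requires a special pattern of multipliers, and we know no such certificate for a general sequence $(h_j)$.

### 1.4 Our strategy

We use time-invariance through compactness. Section 3 converts stability into a dissipation inequality that holds on every window of iterations. Section 4 shows that a run consists of a transient followed by a close approximation of gradient flow, which proves Theorem 1.3.

In Section 5 we subtract the Huber trajectory from a hypothetical counterexample to (1.1) and normalize the difference. Stability prevents the difference from concentrating near the last iterate. Absence of overshoot controls it near the first iterate, and dissipation controls it in between. Appendix A contains the computations for (HB) and (NAG).

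## 2 Preliminaries and notation

Replacing $f$ by $f/L$ and $h_j$ by $Lh_j$, we assume $L=1$. We also take $f_*=0$. Unless stated otherwise, constants $C$ depend only on the method. Put $r_n=\gamma-s_n$. Then $r_n=O(\rho^n)$ and $\sigma_k=\gamma k+O(1)$. Sums are oriented: $\sum_{k=i+1}^j=-\sum_{k=j+1}^i$ when $j<i$.

### 2.1 Identities for the recurrence

Write $g_k=\nabla f(x_k)$, with $g_k=0$ for $k<0$ in a run of (M). Then
$$x_k=x_0-\sum_{j<k}s_{k-j}g_j.\tag{2.1}$$
Define
$$p_k=x_k-g_k,\qquad z_k=x_k-\sum_{n\ge1}r_ng_{k-n},\qquad w_k=\Big(1-\frac\gamma2\Big)\|g_k\|^2+\langle g_k,z_k-x_k\rangle.$$
For (HB), $z_k$ is the auxiliary sequence used in [3]. Set $a_0=1$, $a_1=h_0-1$, and $a_j=h_{j-1}$ for $j\ge2$, so that $\sum_ja_j=\gamma$. Direct substitution gives
$$p_{k-1}-p_k=\sum_{j\ge0}a_jg_{k-j},\tag{2.2}$$
$$z_{k+1}=z_k-\gamma g_k,\qquad\|z_k\|^2-\|z_{k+1}\|^2=2\gamma\big(\langle g_k,p_k\rangle+w_k\big).\tag{2.3}$$
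With $E_k=\sum_j\rho^{|k-j|}\|g_j\|^2$, we have
$$|w_k|+\|z_k-x_k\|^2+\|g_k\|^2\le CE_k.\tag{2.4}$$
These facts hold for arbitrary vectors $g_k$ linked by (2.1). Relations (2.2)–(2.4) also hold on stationary orbits.

### 2.2 Interpolation inequalities

Let $\varphi_k=f(x_k)-\frac12\|g_k\|^2$. The pair $(p_k,\varphi_k)$ is $(x_k^+,f_k^+)$ in [6]. The standard inequality for $1$-smooth convex functions [9, Thm. 2.1.5] becomes
$$\varphi_i-\varphi_j\ge\langle g_j,p_i-p_j\rangle.\tag{2.5}$$
Comparison with any minimizer $x_*$ gives $0\le\varphi_k\le\langle g_k,p_k-x_*\rangle$. By (2.3),
$$2\gamma\sum_{k=n}^{m-1}(\varphi_k+w_k)\le\|z_n-x_*\|^2-\|z_m-x_*\|^2.\tag{2.6}$$
Equality holds if $\varphi_k=\langle g_k,p_k-x_*\rangle$ for every $k$.

Conversely, let $\varphi$ be a finite convex function. Its *Moreau envelope*
$$f(x)=\min_p\{\varphi(p)+\tfrac12\|x-p\|^2\}$$
is convex and $1$-smooth, with the same minimizers and minimum value. If $g\in\partial\varphi(p)$, then $\nabla f(p+g)=g$ and $f(p+g)=\varphi(p)+\frac12\|g\|^2$.

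## 3 Equivalence between stability and dissipation

By (2.2), the difference $p_{k-l}-p_k$ is the output at time $k$ of a convolution filter applied to $(g_j)$. Its symbol is
$$A_l(\omega)=a(\omega)\sum_{j=0}^{l-1}e^{-\mathrm ij\omega},\qquad a(\omega)=\sum_{j\ge0}a_je^{-\mathrm ij\omega}.$$
Consider the following condition.

**(D)** There are finitely many $\nu_l\ge0$, $l\in\mathbb Z\setminus\{0\}$, such that $\Pi=\sum_l\nu_lA_l$ has strictly positive real part on $[-\pi,\pi]$.

Since $A_l(0)=l\gamma$, we may normalize $\sum_ll\nu_l=1$. Then $\Pi(0)=\gamma$. This is a condition of Zames–Falb type [15]; see [8] for the use of such conditions in optimization.

### 3.1 Dissipation on a window

In the next lemma, the case $v_k=0$ and $\chi_k=\varphi_k$ is (2.5). The scalars $v_k$ will be needed in Section 5.

**Lemma 3.1.** *Assume (D), and let $n<m$. Let $(g_k)_{k\le m}$ be a bounded sequence in a Hilbert space, and let $p_n,\ldots,p_m$ satisfy (2.2). Take either $\theta_k=\gamma$, or $n\ge0$ and $\theta_k=s_k$. Suppose that real numbers $\chi_k,v_k$ satisfy*
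$$\chi_i-\chi_j\ge\langle g_j,p_i-p_j\rangle+\sum_{k=i+1}^j\theta_k(v_j-v_k)\qquad(n\le i,j\le m).\tag{3.1}$$
*Put $e_k=\|g_k\|^2+|v_k|$, with $v_k=0$ for $k<n$, and put $B=\sum_{k\le m}(\rho^{|k-n|}+\rho^{m-k})e_k$. Then*
$$|\chi_k-\chi_{k-1}|\le C\sum_{j\le k}\rho^{k-j}e_j\qquad(n<k\le m),\tag{3.2}$$
*and, for some $c_0>0$ depending only on the method,*
$$\chi_n-\chi_m\ge\frac{3\gamma}{4(m-n)}\Big\|\sum_{k=n+1}^mg_k\Big\|^2+c_0\sum_{k=n+1}^m\|g_k\|^2-CB.\tag{3.3}$$

*Proof.* The pairs $(k-1,k)$ and $(k,k-1)$ in (3.1) give (3.2). If $m-n$ is bounded, every term in (3.3) is $O(B)$. We may therefore assume that $m-n$ is large.

Let $J=\max\{|l|:\nu_l>0\}$. Sum (3.1) over the pairs $(k-l,k)$ with $n+J<k\le m-J$, using the weights $\nu_l$. By (3.2) and $\sum l\nu_l=1$, the left side telescopes to $\chi_n-\chi_m+O(B)$.

Since $|\theta_k-\gamma|\le C\rho^{k-n}$, replacing $\theta_k$ by $\gamma$ costs $O(B)$. The terms containing $v$ then telescope to $O(B)$.

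Let $\mathbf 1$ be the indicator of $\{n+1,\ldots,m\}$, and let $\hat g=g\mathbf 1$. We also write $\Pi$ for the filter with symbol $\Pi$. Its coefficient at lag $j$ is $O(\rho^{|j|})$, so
$$\chi_n-\chi_m\ge\sum_{k\in\mathbb Z}\langle\hat g_k,(\Pi\hat g)_k\rangle-CB.$$

Write $\hat g=\bar g\mathbf 1+g^\circ$, where $\bar g$ is the mean on the window. On the window, both $\Pi\mathbf 1$ and $\Pi^{\mathsf T}\mathbf 1$ equal $\gamma+O(\rho^{k-n}+\rho^{m-k})$. Since $\sum g^\circ_k=0$, Parseval's identity bounds the last sum below by
$$(\min\operatorname{Re}\Pi)\sum_k\|g_k^\circ\|^2+\big(\gamma(m-n)-C\big)\|\bar g\|^2-CB.$$
For large $m-n$, this gives (3.3) with $c_0=\min\{\min\operatorname{Re}\Pi,\gamma/8\}$. ∎

### 3.2 The equivalence

The separation argument below follows those used for the exactness of frequency tests in [5, 10, 11].

**Theorem 3.2.** *The method is stable at $L=1$ if and only if (D) holds.*

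*Proof.* Suppose that (D) fails. In $C[-\pi,\pi]$, the convex cone generated by the functions $\operatorname{Re}A_l$ is then disjoint from the open cone of strictly positive functions. The Hahn–Banach theorem gives a probability measure $P$ with $\int\operatorname{Re}A_l\,dP\le0$ for all $l$.

Regard $L^2(P;\mathbb C)$ as a real Hilbert space. Set $g_k(\omega)=e^{\mathrm ik\omega}$, and define $p_k$ by $p_0=0$ and (2.2). Then
$$\langle g_k,p_{k-l}-p_k\rangle=\int\operatorname{Re}A_l\,dP\le0.$$
Hence $g_k$ is a unit normal at $p_k$ to the closed convex hull $K$ of all the $p_j$. The points $x_k=p_k+g_k$ form a stationary orbit for $f=\frac12\operatorname{dist}(\cdot,K)^2$.

Conversely, assume (D) and suppose that a stationary orbit exists. On it, $g_k$ and $\varphi_k$ are bounded, so (3.3) gives $\sum_{k\in\mathbb Z}\|g_k\|^2<\infty$. Therefore $\varphi_k$ has the same limit at $-\infty$ and $+\infty$. Letting $n\to-\infty$ and $m\to\infty$ in (3.3) shows that all gradients vanish. This contradicts $f(x_k)>f_*$. ∎

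**Proposition 3.3.** *Suppose that the method is stable. Every run on $\mathbb R^d$ with $R=\|x_0-x_*\|$ satisfies*
$$\sum_{k\ge0}\big(\varphi_k+(k+1)\|g_k\|^2\big)\le CR^2,\qquad\sum_{k\ge n}E_k\le\frac{CR^2}{n+1}.\tag{3.4}$$
*The sequences $x_k$ and $z_k$ converge to the same minimizer, and $\gamma-1\le\Gamma<\infty$.*

*Proof.* First suppose that $\nabla f$ is bounded. Then (3.3) gives $\sum\|g_k\|^2<\infty$. Letting $m\to\infty$ yields $c_0\sum_{k>n}\|g_k\|^2\le\varphi_n+CE_n$. Sum over $n$, and use (2.4) and (2.6):
$$c_0\sum_kk\|g_k\|^2\le\sum_k\varphi_k+C\sum_k\|g_k\|^2\le CR^2+C\sum_k\|g_k\|^2.$$
The terms of the last sum beyond a fixed index can be absorbed on the left. The finitely many others are $O(R^2)$, because $\nabla f$ is $1$-Lipschitz. This proves the first estimate.

For general $f$ and any $N$, apply that estimate to the envelope of
$$p\mapsto\max\Big\{0,\ \max_{k\le N}\big[\varphi_k+\langle g_k,p-p_k\rangle\big]\Big\}.$$
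This envelope has bounded gradient, is minimized at $x_*$, and reproduces the run through time $N$.

The second estimate follows from $\sum_{k\ge n}\rho^{|k-j|}\le C(j+1)/(n+1)$.

Now $f(x_k)\to0$ and $x_k-z_k\to0$. By (2.6) and $\sum|w_k|\le CR^2$, the distance from $z_k$ to each minimizer converges. Applying this to a cluster point proves convergence. The same bounds give $\|x_\infty-x_*\|\le CR$.

Finally, take $f(x)=\frac12\max\{x,0\}^2$, $x_0=1$, and $x_*=0$. All gradients are nonnegative and $g_0=1$. Hence $x_\infty=1-\gamma\sum g_k\le1-\gamma$. ∎

## 4 Proof of the asymptotic law

Throughout this section the method is stable at $L=1$, and $x_*=0$.

### 4.1 Stopping a run

The overshoot is defined by complete runs. To apply it at a finite time, we modify the function so that a late point $p_m$ becomes a minimizer.

**Lemma 4.1.** *There is an $n_0$ with the following property. Let $n\ge n_0$ and $0<\epsilon<1$. Suppose that data $(x_k,g_k,\varphi_k)_{k\le n}$ in $\mathbb R^d$ satisfy (2.1), (2.5), $\varphi_k\ge0$, and $n\varphi_n\le\gamma\epsilon^2/4$.*

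*Then there are a nonnegative polyhedral convex function $\hat\varphi$ on $\mathbb R^{d+1}$, an index $m\in(n/2,n]$, and a number $\xi_0\in[0,C\epsilon]$ such that the run from $(x_0,\xi_0)$ on the envelope of $\hat\varphi$ satisfies*
$$\hat g_k=(g_k,\epsilon/n),\qquad\hat\varphi_k\le\varphi_k+C\epsilon^2/n\quad(k\le n),\qquad\hat\varphi(\hat p_m)=0.$$
*If also $\varphi_k\le\langle g_k,p_k\rangle$ for all $k\le n$, then $\hat\varphi(0)=0$.*

*Proof.* Put $\delta=\epsilon/n$, $\sigma^*=\max_{0\le k\le n}\sigma_k$, and $\xi_0=\delta(1+\sigma^*)$. Let $m$ minimize
$$F_k=\varphi_k+\delta^2(\sigma^*-\sigma_k)\ge0\qquad(0\le k\le n).$$
For large $n$ and $k\le n/2$, we have $\sigma_n-\sigma_k\ge\gamma n/3$, and hence $F_k>F_n$. Thus $m>n/2$. Define
$$\hat\varphi(p,\xi)=\max\Big\{0,\ \max_{k\le n}\big[\varphi_k+\langle g_k,p-p_k\rangle\big]+\delta\xi-F_m\Big\}.$$
At $\hat p_k=(p_k,\delta(\sigma^*-\sigma_k))$, this function has value $F_k-F_m$ and subgradient $(g_k,\delta)$. The assertions follow from (2.1) and Section 2.2. ∎

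**Lemma 4.2.** *For every $\eta>0$ there is an $n_1$ such that every run with $\|x_0\|=1$ satisfies $\|p_k\|\le\Gamma+\eta$ for all $k\ge n_1$.*

*Proof.* Fix $\epsilon\in(0,1)$. We have $\sum\varphi_k\le C$, whereas the harmonic series diverges. Hence there is an $n_1$, independent of the run, such that $n\varphi_n\le\gamma\epsilon^2/4$ for some $n\in[\max\{n_0,\epsilon^{-2}\},n_1]$.

Apply Lemma 4.1. Both $0$ and $\hat p_m$ minimize $\hat\varphi$. The minimizer $0$ gives $\|\hat x_\infty\|\le\Gamma(1+C\epsilon)$. By (2.4), (2.6), and (3.4), the minimizer $\hat p_m$ gives
$$\|\hat x_\infty-\hat p_m\|^2\le\|\hat z_m-\hat p_m\|^2+2\gamma\sum_{k\ge m}|\hat w_k|\le C/m\le C\epsilon^2.$$
Thus $\|p_m\|\le\Gamma+C\epsilon$. On the original run, the same estimates give $\|z_k\|^2\le\|z_m\|^2+C\epsilon^2$ and $\|p_k-z_k\|\le C\epsilon$ for all $k\ge m$. It remains to take $\epsilon$ small. ∎

### 4.2 Comparison with gradient flow

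**Lemma 4.3.** *Let $\|x_0\|=1$, and let $\zeta'(t)=-\gamma\nabla f(\zeta(t))$ for $t\ge m\ge1$. For all $k\ge m$,*
$$\|x_k-\zeta(k)\|\le\|z_m-\zeta(m)\|+C\sqrt{1/m+f(\zeta(m))}.$$

*Proof.* Let $z(t)$ interpolate the $z_k$ linearly. On $(k,k+1)$, monotonicity of $\nabla f$ gives
$$\frac{d}{dt}\,\frac12\|z-\zeta\|^2=-\gamma\langle g_k-\nabla f(\zeta),z-\zeta\rangle\le\gamma\|g_k-\nabla f(\zeta)\|\,\|z-x_k\|\le C\big(E_k+\|\nabla f(\zeta)\|^2\big).$$
Integrate, using (3.4) and $\gamma\int_m^\infty\|\nabla f(\zeta)\|^2dt\le f(\zeta(m))$. ∎

Letting the stepsize tend to zero in Theorem 1.2 gives, for $f\in\mathcal F_{\mu,1}$,
$$f(\zeta(t))\le\Theta\big(\mu,\gamma(t-m)\big)\|\zeta(m)\|^2.\tag{4.1}$$
The gradient norm is nonincreasing along the flow. Together with (4.1) for $\mu=0$ at the midpoint of $[m,t]$, this gives
$$\|\nabla f(\zeta(t))\|\le\frac{\|\zeta(m)\|}{\gamma(t-m)}.\tag{4.2}$$

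### 4.3 Proof of Theorem 1.3

Write $\mu=\mu_N$ and $\Theta=\Theta(\mu,\gamma N)$. The number $N\Theta$ stays between positive constants. In this proof, constants may also depend on $\sup_NN\mu_N$.

*Upper bound.* Fix a small $\epsilon>0$, and let $\|x_0\|=1$. By (3.4), every interval $[n,2n]$ contains an index $m$ with $f(p_m)\le\varphi_m\le C/n$. Start the flow at $\zeta(m)=p_m$. By Lemmas 4.2 and 4.3, we can choose $m$ bounded in terms of $\epsilon$ so that
$$\|\zeta(m)\|\le\Gamma+\epsilon,\qquad\|x_k-\zeta(k)\|\le\epsilon^{3/2}\quad(k\ge m).$$

Let $N$ be large. By (3.4), there are $n\in[(1-\epsilon)N,N)$ and $n'\in(N,(1+\epsilon)N]$ with $E_n+E_{n'}\le C/(\epsilon N^2)$. Convexity and (4.2) give
$$f(x_n)\le f(\zeta(n))+\frac{C\epsilon}N,\qquad f(x_{n'})\ge f(\zeta(n'))-\frac{C\epsilon}N,\qquad f(\zeta(n))-f(\zeta(n'))\le\frac{C\epsilon}N.$$
Hence $\varphi_n-\varphi_{n'}\le C\epsilon/N$. By (3.3), $\sum_{k=n+1}^{n'}\|g_k\|^2\le C\epsilon/N$.

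Smoothness gives $f(x_{k+1})-f(x_k)\le C\sum_{j\le k}\rho^{k-j}\|g_j\|^2$. Sum this from $n$ to $N-1$ and use (4.1):
$$f(x_N)\le f(\zeta(n))+C\epsilon/N\le(\Gamma^2+C\epsilon)\Theta.$$
The required size of $N$ is independent of $f$ and $d$.

*Lower bound.* Choose $f^0\in\mathcal F_{0,1}$ and $\|x_0\|=1$ such that the limit $x^0_\infty$ of the run has norm $\Gamma'>0$ close to $\Gamma$. Put $\delta=2\Theta\Gamma'$ and $\vartheta=N^{-1/2}$. Let $H$ be the envelope of $(\delta/\vartheta)\|\cdot\|$, and set
$$f=(1-\mu-\vartheta)f^0+\vartheta H+\frac\mu2\|\cdot\|^2\in\mathcal F_{\mu,1}.$$
This function is minimized at $0$, and
$$f(x)\ge\delta\|x\|+\frac\mu2\|x\|^2-O(N^{-3/2}).\tag{4.3}$$

Fix $m$, and start the flow of $f$ at $\zeta(m)=x_\infty^0$. The gradient of $f^0$ vanishes on the segment $[0,x^0_\infty]$. The flow therefore stays on this segment. Its norm $r$ solves $r'=-\gamma(\delta+\mu r)$ as long as $r\ge\delta/\vartheta$, and $\delta/\vartheta\to0$. Solving this equation gives
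$$\|\zeta(N)\|\ge\bar r:=\frac{\Gamma'}{1+e^{\mu\gamma N}},\qquad\delta\bar r+\frac\mu2\bar r^2=\Gamma'^2\Theta.$$

As $N\to\infty$, the point $z_m$ tends to its counterpart $z_m^0$ for $f^0$, and $f(\zeta(m))\to0$. Lemma 4.3 yields
$$\|x_N\|\ge\bar r-\|z_m^0-x^0_\infty\|-C/\sqrt m-o(1).$$
Insert this in (4.3). Let $N\to\infty$, then $m\to\infty$, and then $\Gamma'\to\Gamma$. ∎

## 5 Proof of the main theorem

We need one lemma for each end of a long run.

### 5.1 The beginning of a run

**Lemma 5.1.** *Suppose that the method is stable at some $L'\ge1$ and that $\Gamma(L')=1$. Let $(x_k,g_k,\varphi_k)_{k\ge0}$ be data in a Hilbert space satisfying (2.1), (2.5), and*
$$\sum_k\big(|\varphi_k|+(k+1)\|g_k\|^2\big)<\infty.$$
*Then $\varphi_k\ge0$ for all $k$, and*
$$\sum_{k\ge0}(\varphi_k+w_k)\ge\frac12\Big(1-\frac1{L'}\Big)\sum_{k\ge0}\|g_k\|^2.$$

*Proof.* Cauchy–Schwarz gives $\|p_j\|=O(\sqrt{\log j})$. Letting $j\to\infty$ in (2.5) therefore shows that $\varphi_i\ge0$.

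*Case 1: $L'=1$.* Consider a run on the envelope of a polyhedral function
$$\hat\varphi(p)=\max_i\{\langle c_i,p\rangle+b_i\}$$
that has minimum zero and includes the zero function among its pieces. We claim that, for every $m$ and every minimizer $x'$,
$$2\gamma\sum_{k<m}(\hat\varphi_k+\hat w_k)\ge-\|\hat z_m-x'\|^2.\tag{5.1}$$

To prove this, run the method from $(\hat x_0,0)$ on the envelope of
$$\Phi(p,\xi)=\max_i\{\langle c_i,p\rangle+b_i(1+\xi/\Lambda)\},\qquad\Lambda>0.$$
The function $\Phi$ is positively homogeneous about its minimizer $(0,-\Lambda)$. Thus (2.6) is an equality for that minimizer. Since $\Gamma=1$, this run satisfies $\sum_{k\ge0}(\Phi_k+w_k^\Lambda)\ge0$.

The point $(x',0)$ is another minimizer of $\Phi$. Applying (2.6) at this point bounds the tail of the series, and hence
$$2\gamma\sum_{k<m}(\Phi_k+w_k^\Lambda)\ge-\|z^\Lambda_m-(x',0)\|^2.$$
As $\Lambda\to\infty$, the envelopes and their gradients converge locally uniformly to those of $(p,\xi)\mapsto\hat\varphi(p)$. This proves (5.1).

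Return to the given data and fix $\epsilon\in(0,1)$. There are arbitrarily large $n$ with $n\varphi_n\le\gamma\epsilon^2/4$. Apply Lemma 4.1 in the span of the data through time $n$, and use (5.1) with $x'=\hat p_m$. Since $\hat w_k=w_k+O(\epsilon^2/n^2)$,
$$\sum_{k<m}(\varphi_k+w_k)\ge-C\epsilon^2-CE_m.$$
Let $n\to\infty$ and then $\epsilon\to0$.

*Case 2: $L'>1$.* Put $f_k=\varphi_k+\frac12\|g_k\|^2$. Inequality (2.5) says
$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\tfrac12\|g_i-g_j\|^2.$$
It remains true for the values $f_k/L'$ and gradients $g_k/L'$. Apply Case 1 to these data and the coefficients $L'h_j$. Their quantities $\varphi_k'$ and $w'_k$ satisfy
$$L'(\varphi'_k+w'_k)=\varphi_k+w_k-\tfrac12(1-1/L')\|g_k\|^2,$$
which gives the assertion. ∎

### 5.2 The end of a run

**Lemma 5.2.** *Suppose that the method is stable. Let $(p_k,g_k,\chi_k,v_k)_{k\le0}$ satisfy (2.2) and (3.1), with $\theta_k=\gamma$, in a Hilbert space. If $v_k\ge0$ and $\sum_{k\le0}(\|g_k\|^2+v_k)<\infty$, then $g_k=0$ and $v_k=0$ for all $k$.*

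*Proof.* Put $e_k=\|g_k\|^2+v_k$ and $\psi_k=\chi_k+\gamma\sum_{i=k+1}^0v_i$. Then (3.1) is equivalent to
$$\psi_i-\psi_j\ge\langle g_j,p_i-p_j\rangle+\gamma(j-i)v_j.\tag{5.2}$$
The function
$$\Psi(t,p)=\sup_{j\le0}\big[\psi_j+\langle g_j,p-p_j\rangle+\gamma(j-t)v_j\big]$$
is convex, Lipschitz, and nonincreasing in $t$. At $(j,p_j)$ it has value $\psi_j$ and subgradient $(-\gamma v_j,g_j)$.

By (3.2), $\psi_j$ has a limit $\psi_-$ as $j\to-\infty$. Also $\|p_j\|=O(\sqrt{|j|})$, and $|j|e_j\to0$ along a subsequence. Along that subsequence, the affine functions defining $\Psi$ converge pointwise to $\psi_-$. Hence $\Psi\ge\psi_-$.

We now extend the data to $k\ge1$. Let $p_k$ be the proximal point of $\Psi(k,\cdot)$ at
$$x_k=p_{k-1}-\sum_{j\ge1}a_jg_{k-j},$$
and put $g_k=x_k-p_k$ and $\psi_k=\Psi(k,p_k)$. Since $\Psi$ is continuous, the partial subgradient $g_k$ extends to a subgradient $(-\gamma v_k,g_k)$ of $\Psi$. Then $v_k\ge0$, the $e_k$ are bounded, and (2.2) and (5.2) hold on all of $\mathbb Z$.

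Apply (3.3), let $n\to-\infty$, and use $\psi_m\ge\psi_-$. This gives
$$\sum_{k\le m}\big(\gamma v_k+c_0\|g_k\|^2\big)\le C\sum_{k\le m}\rho^{m-k}e_k.$$
The right side is bounded in $m$, so $\sum_{k\in\mathbb Z}e_k<\infty$. The right side therefore tends to zero as $m\to\infty$, and every $e_k$ vanishes. ∎

### 5.3 Proof of Theorem 1.4

Proposition 3.3 gives $L_1\le2/\gamma$. For the lower bound, suppose that $\eta=1-\gamma/2-\sum_{n\ge1}|r_n|$ is positive.

On a stationary orbit, $\sum_{k=0}^mw_k\ge\eta\sum_{k=0}^m\|g_k\|^2-O(1)$. Then (2.6) would make $f(x_k)$ summable, so the method is stable. On a run of (M), the same inequality holds without the $O(1)$ term, so (2.6) gives $\Gamma=1$. Rescaling proves the lower bound on $L_1$.

The assertion for $L>L_1$ follows from Theorem 1.3. It remains to prove (1.1) when $1=L<L_1$. Write
$$\sigma=\sigma_N,\qquad P_k=2\sigma-\sigma_k=\gamma(2N-k)+O(1).$$
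For large $N$, these numbers are positive for $0\le k\le N$.

Take the Huber function, which is the envelope of $|\cdot|$, and start from $x_0=1+2\sigma$. Then $g_k=1$, $p_k=P_k$, and $f(x_N)=\sigma+\frac12$. This is the example of [2], and it gives the lower bound in (1.1).

For the upper bound, suppose that along a sequence $N\to\infty$ there are runs with $x_*=0$ and
$$D:=\frac{\|x_0\|^2}{2(1+2\sigma)}-f(x_N)<0.$$

**Step 1: Subtracting the Huber trajectory.** Let $c=p_N/\sigma$. For $0\le k\le N$, put
$$\tilde g_k=g_k-c,\qquad\tilde p_k=p_k-P_kc,\qquad\tilde x_0=x_0-(1+2\sigma)c.$$
These vectors obey the recurrence of Section 2.1, and $\tilde p_N=0$. Let $\tilde z_k$ and $\tilde w_k$ be the associated quantities. Define
$$\psi_k=\varphi_k-\langle c,p_k\rangle,\qquad u_k=\langle\tilde g_k,c\rangle,\qquad v_k=u_k-\psi_N/\sigma,$$
$$\chi_k=\psi_k-\psi_N-\sum_{i=k+1}^Ns_iu_i,\qquad q_k=\langle g_k,p_k\rangle-\varphi_k\ge0.$$
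In particular, $\chi_N=0$. By (2.5),
$$\psi_i-\psi_j\ge\langle\tilde g_j,\tilde p_i-\tilde p_j\rangle+(\sigma_j-\sigma_i)u_j.$$
Thus $(\tilde p_k,\tilde g_k,\chi_k,v_k)$ satisfies (3.1) with $\theta_k=s_k$.

Since $q_k=P_ku_k+\langle\tilde g_k,\tilde p_k\rangle-\psi_k$ and $P_k=\sigma+\sum_{i=k+1}^Ns_i$, we have
$$\Delta_k:=q_k+\chi_k-\langle\tilde g_k,\tilde p_k\rangle=P_kv_k-\sum_{i=k+1}^Ns_iv_i.\tag{5.3}$$
The equality $\tilde p_N=0$ gives $\langle c,\tilde x_0\rangle=u_N+\sum_{k<N}s_{N-k}u_k$. Expanding $f(x_N)=\psi_N+\sigma\|c\|^2+\frac12\|c+\tilde g_N\|^2$, we obtain
$$D=\frac{\|\tilde x_0\|^2}{2(1+2\sigma)}-\frac12\|\tilde g_N\|^2+\sum_{k<N}s_{N-k}v_k.\tag{5.4}$$

Measure the deviation from the Huber trajectory by
$$M_k=q_k+|\chi_k|+\sum_{j=k}^N\|\tilde g_j\|^2.$$
If all $M_k$ vanish, (5.3) and (5.4) give $D=0$. We may therefore rescale the instance so that
$$\sum_{k=0}^NM_k=1.\tag{5.5}$$
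No estimate below involves $\|c\|$. All errors are thus measured relative to the deviation, which is why an asymptotic argument will prove an exact inequality.

**Step 2: Preliminary bounds.** By (5.5), $\sum(k+1)\|\tilde g_k\|^2\le1$. Cauchy–Schwarz, (2.2), and $\tilde p_N=0$ give
$$\sum_k\|\tilde g_k\|+\max_k\|\tilde p_k\|+\max_k\|\tilde z_k\|\le C\sqrt{\log N},$$
$$\sum_{k\ge N/2}\|\tilde g_k\|+\max_{k\ge N/2}\|\tilde p_k\|\le C,\qquad\|\tilde z_{N+1}\|\le C/\sqrt N.$$
By (5.3), $|v_k|\le\frac CN\big(|\Delta_k|+\sum_{i>k}|v_i|\big)$. The discrete Gronwall inequality then yields $\sum_{i\ge k}|v_i|\le\frac CN\sum_{i\ge k}|\Delta_i|$. Hence
$$\sum_k|v_k|\le\frac{C\log N}N,\qquad\sum_{k\ge N/2}\big(\|\tilde g_k\|^2+|v_k|\big)\le\frac CN.\tag{5.6}$$
Put $B_k=\sum_{j=0}^N\rho^{|j-k|}(\|\tilde g_j\|^2+|v_j|)$. As in (3.4), for every $n\ge1$,
$$\sum_{k=n}^NB_k\le C/n+o(1).\tag{5.7}$$

**Step 3: The last iterations.** We show that
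$$NB_N\to0.\tag{5.8}$$
For fixed $k\le0$, the quantities $\sqrt N\tilde g_{N+k}$, $\sqrt N\tilde p_{N+k}$, $N\chi_{N+k}$, and $Nv_{N+k}$ are bounded, by (2.2), (3.2), and (5.6). Pass to a subsequence on which all these scalars and all inner products of these vectors converge. Realize the limiting Gram matrix in a Hilbert space.

The limit satisfies (2.2), since the coefficients decay exponentially. It satisfies (3.1) with $\theta_k=\gamma$. By (5.6), it also has the summability required in Lemma 5.2.

Finally, (5.3) gives $P_{N+k}v_{N+k}=q_{N+k}+O(1/N)$ for fixed $k$. The limit of $Nv_{N+k}$ is therefore nonnegative. By Lemma 5.2, $N(\|\tilde g_{N+k}\|^2+|v_{N+k}|)\to0$ for each $k\le0$. Together with (5.6), this proves (5.8).

**Step 4: The middle iterations.** We use the limiting shape of the multipliers of [2]:
$$\lambda_k=\frac{2N^2}{(2N-k)^2}\in[\tfrac12,2].$$
Since $\sum_{i<k}\lambda_i=2N^2/(2N-k)-N+O(1)$, and this sum is at most $2k$,
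$$\lambda_kP_k-s_k\sum_{i<k}\lambda_i=\gamma N+O(1)=Ns_{N-k}+O(1+N\rho^{N-k}).$$
By (5.3), (5.6), and (5.8), it follows that
$$\sum_{k=0}^N\lambda_k\Delta_k=N\sum_{k<N}s_{N-k}v_k+o(1).$$
Thus (5.4) becomes
$$ND=\frac{\|\tilde x_0\|^2}{4\gamma}+\sum_{k=0}^N\lambda_k\Delta_k+o(1).$$

By (2.3),
$$-\langle\tilde g_k,\tilde p_k\rangle=\tilde w_k+\frac{\|\tilde z_{k+1}\|^2-\|\tilde z_k\|^2}{2\gamma}.$$
Sum by parts. The boundary term at $0$ cancels $\|\tilde x_0\|^2/(4\gamma)$, and the boundary term at $N+1$ tends to zero. With $Y_k=\sum_{j=k+1}^N\tilde g_j$, we have
$$\tilde z_{k+1}=\gamma Y_k+\tilde z_{N+1},\qquad\lambda_{k+1}-\lambda_k=\frac{2\lambda_k}{2N-k}+O(N^{-2}).$$
The bounds of Step 2 now give
$$ND=\sum_{k=0}^N\lambda_kT_k+o(1),\qquad T_k=q_k+\chi_k+\tilde w_k-\frac{\gamma\|Y_k\|^2}{2N-k}.\tag{5.9}$$

Apply (3.3) on the window from $k$ to $N$. Since $2(N-k)\le2N-k$,
$$\chi_k+C(B_k+B_N)\ge\frac32\cdot\frac{\gamma\|Y_k\|^2}{2N-k}+c_0\sum_{j>k}\|\tilde g_j\|^2.$$
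This also holds trivially for $k=N$. Two thirds of the left side absorb the last term of $T_k$. Up to $O(B_k+B_N)$, the remaining third controls both $|\chi_k|$ and $\sum_{j\ge k}\|\tilde g_j\|^2$. Since $|\tilde w_k|\le CB_k$, there is a $c_1>0$ with
$$\lambda_kT_k\ge c_1M_k-C(B_k+B_N).\tag{5.10}$$

**Step 5: The first iterations.** Pass to a further subsequence on which $q_k$, $\chi_k$, and $\langle\tilde g_j,\tilde g_k\rangle$ converge for all fixed $j,k\ge0$. Realize the limiting vectors in a Hilbert space, and mark limits by a superscript $\infty$. The tails of $\sum_j\|\tilde g_j\|^2$ are uniformly small, so
$$M_k^\infty=q_k^\infty+|\chi_k^\infty|+\sum_{j\ge k}\|g_j^\infty\|^2,\qquad\sum_kM_k^\infty\le1.$$

By (5.6), the terms containing $v$ disappear from (3.1) in the limit. Generate points from $g^\infty$ by (2.1), with any initial point. These data satisfy (2.5) with $\varphi_k=\chi_k^\infty$. Lemma 5.1, with some $L'\in(1,L_1)$, gives
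$$\chi_k^\infty\ge0,\qquad\sum_k(\chi_k^\infty+w_k^\infty)\ge\frac12\Big(1-\frac1{L'}\Big)\sum_k\|g_k^\infty\|^2.\tag{5.11}$$

Fix $n$. In (5.9), pass to the limit term by term for $k<n$, and use (5.10) for $k\ge n$. From $D<0$, (5.5), (5.7), and (5.8), we obtain
$$0\ge\frac12\sum_{k<n}(q_k^\infty+\chi_k^\infty+w_k^\infty)+c_1\Big(1-\sum_{k<n}M_k^\infty\Big)-\frac Cn.$$
Let $n\to\infty$. By (5.11), both remaining terms are nonnegative, so both vanish.

The vanishing of the first term forces $q^\infty=0$ and $g^\infty=0$. Then $w^\infty=0$, and hence $\chi^\infty=0$. Thus $\sum M_k^\infty=0$. The vanishing of the second term says that $\sum M_k^\infty=1$. This contradiction proves (1.1). ∎

**Example 5.3.** For (NAG) with $\alpha=1/L$ and $\beta=0.9$, the effective stepsize is $10/L$ and the overshoot is $9$. Hence $N\tau_N(0,L)\to81L/40$. The Huber function alone would predict $L/40$, while gradient descent with stepsize $1/L$ gives $L/4$.

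**Remark 5.4.** Formula (1.1) can fail at $L=L_1$, even though $\Gamma(L_1)=1$. Take (HB) with $L=1$, $0<\beta\le1/4$, and $\alpha=2(1-\beta)$. Put $\delta=(s_N-1)/(1+2\sigma_{N-1})$. Let $f(x)=x^2/2$ for $x\ge-\delta$, continued affinely to the left.

Starting from $x_0=1$, we get $x_k=1-s_k+\delta\sigma_{k-1}\le-\delta$ for $1\le k\le N$. Consequently
$$f(x_N)=\frac{(1-2\beta^N)^2}{2+4\sigma_{N-1}},$$
which exceeds the right side of (1.1) for large $N$.

## Appendix A. Proofs of Theorem 1.5 and Corollary 1.6

Take $L=1$. Both methods have $\gamma=\alpha/(1-\beta)$. We have $r_n=\gamma\beta^n$ for (HB) and $r_n=\gamma\beta^{n+1}$ for (NAG), for $n\ge1$. This gives the formulas for $\sigma_N$. With Theorem 1.4, it also gives the general lower bound on $\alpha L_1$ for (HB).

### A.1 Verifying stability

We check (D) with the single multiplier $\nu_1=1$.

For (HB), put $y=\beta-\cos\omega$. Then
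$$\operatorname{Re}a(\omega)=1-\beta+y-\frac{\alpha y}{1-\beta^2+2\beta y}.$$
This is positive when $y\le0$. For $0<y\le1+\beta$, it is positive exactly when
$$\alpha<\frac{(1-\beta)^2(1+\beta)}y+(1-\beta)(1+3\beta)+2\beta y.$$
The right side is at least $2(1-\beta^2)$, because $y\le1+\beta$. By the arithmetic–geometric mean inequality, it is also at least $(1-\beta)(\sqrt{1+\beta}+\sqrt{2\beta})^2$.

For (NAG) with $\alpha=1$, we have $a(\omega)=(1-\beta e^{-\mathrm i\omega})^{-1}$, whose real part is positive. By continuity, (D) also holds for $\alpha$ near $1$.

### A.2 Computing the overshoot

Assume that the method is stable and that $s_1>1$, and take $x_*=0$. Put
$$b=\frac\beta{1-\beta},\qquad b_1=\frac{r_1}{s_1-1}.$$
Let $\kappa=1$ for (HB) and $\kappa=1-\alpha$ for (NAG). The updates give
$$z_1-x_1=b_1(p_1-p_0+g_1),\qquad z_k-x_k=b(p_k-p_{k-1}+g_k-\kappa g_{k-1})\quad(k\ge2).$$
Insert these expressions in $w_k$. Use $\langle g_k,p_k-p_{k-1}\rangle\ge\varphi_k-\varphi_{k-1}$ and $2|\langle g_k,g_{k-1}\rangle|\le\|g_k\|^2+\|g_{k-1}\|^2$. We obtain
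$$\begin{aligned}\sum_{k\ge1}(\varphi_k+w_k)\ge{}&-b_1\varphi_0+(1+b_1-b)\varphi_1+\Big(1-\frac\gamma2+b_1-\frac{b|\kappa|}2\Big)\|g_1\|^2\\&+\Big(1-\frac\gamma2+b(1-|\kappa|)\Big)\sum_{k\ge2}\|g_k\|^2.\end{aligned}\tag{A.1}$$

Suppose that the three coefficients in parentheses are nonnegative. Then (2.6) gives $\|x_\infty\|^2\le\|z_1\|^2+2\gamma b_1\varphi_0$. Since $z_1=p_0+(1-\gamma)g_0$ and $0\le\varphi_0\le\langle g_0,p_0\rangle$,
$$\|x_\infty\|^2\le\|p_0\|^2+(\gamma-1)^2\|g_0\|^2+2(1-\gamma+\gamma b_1)\langle g_0,p_0\rangle.$$
Comparison with $\|x_0\|^2=\|p_0+g_0\|^2$ yields
$$\Gamma^2\le\max\{1,\ (\gamma-1)^2,\ 1-\gamma+\gamma b_1\}.\tag{A.2}$$

*Heavy ball.* Let $\gamma=2$ and $0<\beta\le1/4$. Then $b_1=2\beta/(1-2\beta)\in[b,1]$. The coefficients in (A.1) are nonnegative, and (A.2) gives $\Gamma=1$. Since $L_1\le2/\gamma$, this proves the remaining assertions of Theorem 1.5(i).

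*Nesterov's method.* Let $\alpha=1$. Then $\kappa=0$, $b_1=b$, and $\gamma=1+b$. The coefficients in (A.1) are $1$, $\gamma/2$, and $\gamma/2$. Thus (A.2) gives $\Gamma\le\max\{1,b\}$. Proposition 3.3 and $\Gamma\ge1$ give equality.

If $\beta<1/2$, then $\gamma<2$ and $b_1<1$. These inequalities, the positivity of the three coefficients, and stability all persist for $\alpha$ slightly greater than $1$. By scaling, $L_1>1$. This completes the proof of Theorem 1.5. ∎

*Proof of Corollary 1.6.* By Theorem 1.3 and Proposition 3.3,
$$\lim_{N\to\infty}N\tau_N(0,1)\ge\frac{\max\{1,\gamma-1\}^2}{4\gamma}\ge\frac18.$$
By Theorem 1.5, the listed methods are stable and have $\gamma=2$ and $\Gamma=1$. ∎
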